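\documentclass{amsart}
\usepackage{amsmath, amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exm}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\def\R{\mathbb{R}}
\def\F{\mathbb{F}}
\def\E{\mathbb{E}}
\def\x{\mathbf{x}}
\def\z{\mathbf{z}}
\def\gp{{\rm gp}}
\def\sos{{\rm sos}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title[Accuracy of geometric programming bounds]{The accuracy of geometric programming bounds for sparse polynomials, and the hardness of improving it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ghasemi, Lasserre and Marshall use geometric programming to compute a lower bound $f_{\gp,M}$ for a polynomial $f$ of degree $\le 2d$ on the ball $\sum_{i=1}^n x_i^{2d}\le M$. We estimate its error, relative to the range of $f$ on the ball, for $s$-sparse polynomials. These include all polynomials in which no variable occurs in more than $s$ terms. The error is at most $C^d\sqrt s$. It is also at most $s-1$, for all $n$ and $d$, if the exponents other than those of $1$ and the $x_i^{2d}$ are distinct and nonzero modulo $2$. Unless ${\rm NP}={\rm RP}$, no polynomial time algorithm improves on the order $\sqrt s$ for any fixed $2d\ge4$. Unless ${\rm P}={\rm NP}$, and for $s$ a power of $2$, none improves on $s-1$ by more than a factor $2$ in all degrees; on a subclass the two constants agree. Finally, for almost every support made of $1$, the $x_i^{2d}$ and $O(n)$ monomials of a fixed degree $\ge3$, Lasserre's bounds are equal to $f_{\gp,M}$ up to an order proportional to $n$, whatever the coefficients.
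\end{abstract}

\maketitle

\section{Introduction}

Lower bounds for a real polynomial $f$ are most often certified by sums of squares (sos). One looks for the largest $\lambda$ such that $f-\lambda$ is:
\begin{itemize}
\item sos, possibly after multiplication by another sos;
\item sos modulo the partial derivatives of $f$ \cite{nds};
\item an sos plus an sos multiple of the polynomial defining a ball \cite{las}.
\end{itemize}
Each choice leads to semidefinite programs whose size grows quickly with the degree and the number of variables.

The inequality of arithmetic and geometric means gives a much cheaper method. Building on \cite{fk}, Ghasemi and Marshall \cite{gm} turned it into a geometric program for a lower bound $f_\gp$ on $\R^n$. Ghasemi, Lasserre and Marshall \cite{glm} obtained a similar bound $f_{\gp,M}$ on the ball $\sum x_i^{2d}\le M$. For later developments see \cite{cs,gm2,idw}. These two bounds are meant for large sparse polynomials. They make almost no use of the signs of the coefficients, and they never exceed the corresponding sos bounds.

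This raises two questions. How much accuracy is lost on a sparse polynomial? Can the loss be recovered by a more expensive computation? The bounds are exact for special sign patterns \cite{fk,gm,idw}, and \cite{glm} compares them with sos bounds on examples, but we know of no published error estimate in terms of sparsity. The guarantees for other methods on balls and spheres deteriorate with the number of variables \cite{hs} or the total number of terms \cite{bgglt}.

{\bf Contribution.} We answer both questions for the $s$-sparse polynomials defined in \S\ref{main}. Errors are measured relative to the range of $f$ on the ball.

First, the error of $f_{\gp,M}$ is at most $C^d\sqrt s$, where $2d$ bounds the degree. If the exponents other than those of $1$ and the $x_i^{2d}$ are distinct and nonzero modulo $2$, it is at most $s-1$ in every degree, and at most $(s-1)/2$ on the subclass of strongly $s$-sparse polynomials (Theorem \ref{upper}).

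Second, in the worst case no efficient method is substantially better (Theorem \ref{hard}). For each fixed $d\ge2$ the order $\sqrt s$ is optimal among polynomial time algorithms, unless ${\rm NP}={\rm RP}$. For $s$ a power of $2$ and unrestricted degree, the constant $(s-1)/2$ is exactly optimal on its class, unless ${\rm P}={\rm NP}$.

Third, add $O(n)$ random monomials of a fixed degree $\ge3$ to $1$ and the $x_i^{2d}$. With probability tending to $1$, for every polynomial on this support, sos certificates of degree up to $cn$ give nothing beyond the geometric programming bound (Theorem \ref{collapse}). This needs no complexity assumption. It covers all three constructions above, the second one when the leading form is diagonal and positive.

The closest earlier results concern Boolean constraint problems in which each variable occurs at most $s$ times. For these, H{\aa}stad \cite{has00} gains order $1/s$ over a random assignment, and Barak et al.\ \cite{barak} gain order $1/\sqrt s$ for parity constraints of odd arity. Both constants decay exponentially with the arity. Our Lemma \ref{signs} gives, for distinct parity constraints, the constant $1/(2s-1)$ in every arity. Our hardness proofs start from H{\aa}stad's theorem \cite{has01}, and one of them uses Trevisan's sampling idea \cite{tre}. The comparison with sums of squares uses the construction of Grigoriev \cite{gri} and Schoenebeck \cite{sch}.

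\section{Main result}\label{main}

\subsection*{Notation and definitions}

We keep the notation of \cite{glm}. Let $f=\sum f_\alpha\x^\alpha$ have degree $\le2d$ in $\x=(x_1,\dots,x_n)$, and let $f_{2d,i}$ be the coefficient of $x_i^{2d}$. The set $\Omega(f)$ consists of the exponents of $f$ other than those of $1,x_1^{2d},\dots,x_n^{2d}$. Its subset $\Delta(f)$ consists of those $\alpha$ for which $f_\alpha\x^\alpha$ is not a square. For $M>0$ put
\begin{gather*}
B_M=\Big\{\x:\sum_i x_i^{2d}\le M\Big\},\qquad B_M^+=B_M\cap\R^n_+,\\
f_{*,M}=\min_{B_M}f,\qquad \osc_M(f)=\max_{B_M}f-\min_{B_M}f,\qquad f_*=\inf_{\R^n}f.
\end{gather*}
The letters $c,C$ denote positive absolute constants, which may change from line to line. A subscript indicates dependence on a parameter.

By \cite[\S5]{glm}, the bound $f_{\gp,M}$ is the supremum of
\begin{equation}\label{gp}
f(0)-\lambda M-\sum_{\alpha\in\Delta(f),\,|\alpha|<2d}(2d-|\alpha|)
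\left[\Big(\frac{f_\alpha}{2d}\Big)^{2d}\Big(\frac{\alpha}{\z_\alpha}\Big)^{\alpha}\right]^{1/(2d-|\alpha|)}
\end{equation}
over $\lambda\ge0$ and vectors $\z_\alpha\in\R^n_+$ with the same support as $\alpha$, subject to
\[
\sum_{\alpha\in\Delta(f)}z_{\alpha,i}\le f_{2d,i}+\lambda\ \text{ for all }i,\qquad
\Big(\frac{f_\alpha}{2d}\Big)^{2d}\Big(\frac{\alpha}{\z_\alpha}\Big)^{\alpha}=1\ \text{ if }|\alpha|=2d.
\]
Lasserre's bound $f^{(k)}_{\sos,M}$ is the supremum of the $\lambda$ for which $f-\lambda=\sigma_1+\sigma_2(M-\sum x_i^{2d})$, with $\sigma_1,\sigma_2$ sos and $\deg\sigma_2\le2k$. Requiring $\sigma_2=0$ defines $f_\sos$. We use the following facts from \cite{glm,gm}:
\begin{equation}\label{known}
f_{\gp,M}\le f^{(k)}_{\sos,M}\le f_{*,M}\quad(k\ge0),\qquad
f_\gp=\lim_{M\to\infty}f_{\gp,M}\le f_\sos .
\end{equation}

Let $\bar\alpha\in\F_2^n$ be the reduction of $\alpha$ modulo $2$. Given an ordering of the variables, the \emph{leader} of $\x^\alpha$ is the last variable with an odd exponent or, if there is none, the last variable that occurs. We say that $f$ is:
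\begin{itemize}
\item \emph{$s$-sparse} if, for some ordering, each variable leads at most $s$ of the monomials $\x^\alpha$, $\alpha\in\Omega(f)$;
\item \emph{strongly $s$-sparse} if, for some such ordering, no leader has an odd exponent in one of these monomials that it does not lead;
\item \emph{separated} if the vectors $\bar\alpha$, $\alpha\in\Omega(f)$, are distinct and nonzero.
\end{itemize}
Here $s\ge1$ is an integer. If no variable occurs in more than $s$ of these monomials, then $f$ is $s$-sparse. If they are all square-free, then $f$ is separated. A polynomial $\sum_j y_jg_j(\x)$ in which each $g_j$ has at most $s$ terms is strongly $s$-sparse.

\subsection*{Problem statement}

A number $\ell$ is a \emph{lower bound with error at most $\eta$} if
\[
0\le f_{*,M}-\ell\le\eta\,\osc_M(f).
\]
For fixed $d$, an algorithm \emph{achieves error $\eta$} on a class of polynomials if it returns such an $\ell$ for every $f$ in the class with integer coefficients and every integer $M>0$. We want to compare the error of $f_{\gp,M}$ with the least error achievable in polynomial time.

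\subsection*{Main result}

For $\xi\in\R^n_+$ put
\[
P(\xi)=\sum_if_{2d,i}\xi_i^{2d},\qquad W(\xi)=\sum_{\alpha\in\Delta(f)}|f_\alpha|\xi^\alpha,\qquad \hat f=f(0)+P-W.
\]
The first lemma is the version for the ball of the known exactness for diagonal minus tail forms \cite{fk}.

\begin{lemma}\label{dual}
We have $f_{\gp,M}=\min_{B_M^+}\hat f$ and $f_\gp=\inf_{\R^n_+}\hat f$.
\end{lemma}

\begin{proof}
The polynomials $f$ and $\hat f$ have the same program \eqref{gp}, so $f_{\gp,M}\le\min_{B_M^+}\hat f$ by \eqref{known}.

Conversely, let $\mu>0$, write $y_i=\xi_i^{2d}$, and minimize $\hat f(\xi)-\mu\sum\log y_i$ over $y>0$, $\sum y_i\le M$. At a minimizer put $w_\alpha=|f_\alpha|\xi^\alpha$ and $z_{\alpha,i}=\alpha_iw_\alpha/(2d\,y_i)$. There is a multiplier $\lambda\ge0$ with
\[
\lambda\sum_iy_i=\lambda M,\qquad f_{2d,i}+\lambda=\sum_{\alpha\in\Delta(f)}z_{\alpha,i}+\frac{\mu}{y_i}.
\]
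Moreover $(f_\alpha/2d)^{2d}(\alpha/\z_\alpha)^\alpha=(w_\alpha/2d)^{2d-|\alpha|}$. So $(\lambda,\z)$ is feasible, and \eqref{gp} equals
\[
f(0)-\lambda M-\sum_{\alpha\in\Delta(f)}\Big(1-\frac{|\alpha|}{2d}\Big)w_\alpha=\hat f(\xi)-n\mu .
\]
Let $\mu\to0$. The second formula follows by letting $M\to\infty$.
\end{proof}

Thus $f_{\gp,M}$ treats all the terms indexed by $\Delta(f)$ as if they could be negative at once. The next lemma shows how much of this a choice of signs can achieve. Its proof is an adaptive form of the Riesz product construction.

\begin{lemma}\label{signs}
Let $f$ be separated and $s$-sparse, and put $\tau=1/(2s-1)$. For any numbers $b_\alpha\in[-\tau,\tau]$ there is a random vector $\zeta\in\{\pm1\}^n$ with $\E\zeta^\alpha=b_\alpha$ for all $\alpha\in\Omega(f)$. If $f$ is separated and strongly $s$-sparse, the same holds with $\tau=1/s$.
\end{lemma}

\begin{proof}
Number the variables in the given order. We construct $\zeta_1,\zeta_2,\dots$ in turn, and maintain the following property: every nonempty product of distinct signs constructed so far has mean in $[-\tau,\tau]$.

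Suppose that $\zeta'=(\zeta_1,\dots,\zeta_{i-1})$ has been constructed. Let $\alpha_1,\dots,\alpha_q$, $q\le s$, be the exponents led by $x_i$. Then $\bar\alpha_j=(\beta_j,1,0,\dots,0)$ with distinct $\beta_j\in\F_2^{i-1}$. The matrix $G=(\E\,\zeta'^{\,\beta_j+\beta_l})_{j,l}$ has unit diagonal, and its other entries lie in $[-\tau,\tau]$. Since $(s-1)\tau<1$, the system $Ga=(b_{\alpha_j})_j$ has a solution, and
\[
\max_l|a_l|\le\frac{\tau}{1-(s-1)\tau}=\frac1s .
\]
Hence $\phi=\sum_la_l\zeta'^{\,\beta_l}$ takes values in $[-1,1]$; if $q=0$ then $\phi=0$. Choose $\zeta_i$ with conditional mean $\phi$ given $\zeta'$. For every $\beta\in\F_2^{i-1}$,
\[
\E\,\zeta'^{\,\beta}\zeta_i=\sum_la_l\,\E\,\zeta'^{\,\beta+\beta_l}.
\]
This equals $b_{\alpha_j}$ if $\beta=\beta_j$. For any other $\beta$, all the $\beta+\beta_l$ are nonzero, so its absolute value is at most $\tau\sum|a_l|\le\tau$. This completes the induction.

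In the strongly sparse case, give independent uniform signs to the variables that are not leaders. The $\beta_j$ involve only these variables, so $G$ is the identity matrix. We may take $a_j=b_{\alpha_j}$, and $|b_{\alpha_j}|\le1/s$ suffices.
\end{proof}

Apply the lemma with $b_\alpha=\mp\tau\sgn f_\alpha$ and take the mean of $f(\zeta_1\xi_1,\dots,\zeta_n\xi_n)$. Since $\Omega(f)=\Delta(f)$ for separated $f$, we get for every $\xi\in B_M^+$
\begin{equation}\label{two}
f_{*,M}\le f(0)+P(\xi)-\tau W(\xi),\qquad \max_{B_M}f\ge f(0)+P(\xi)+\tau W(\xi).
\end{equation}

Our main result consists of the following two theorems.

\begin{thm}\label{upper}
Let $f$ be $s$-sparse of degree $\le2d$, and let $M>0$. The error of $f_{\gp,M}$ is at most:
\begin{enumerate}
\item $C^d\sqrt s$;
\item $s-1$, if $f$ is separated;
\item $(s-1)/2$, if $f$ is separated and strongly $s$-sparse.
\end{enumerate}
\end{thm}

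\begin{thm}\label{hard}
Let $\mathcal S(s,d)$ be the class of separated, strongly $s$-sparse polynomials of degree $\le2d$ in any number of variables. There are absolute constants $c>0$ and $s_0$ such that the following hold.
\begin{enumerate}
\item Let $s\ge2$ be a power of $2$, let $\eta<(s-1)/2$, and let $d$ be large enough in terms of $s$ and $\eta$. Unless ${\rm P}={\rm NP}$, no polynomial time algorithm achieves error $\eta$ on $\mathcal S(s,d)$.
\item Let $d\ge3$ and $s\ge s_0$. Unless ${\rm P}={\rm NP}$, no polynomial time algorithm achieves error $c\min\{s,\,2^{d/3}\sqrt s\}$ on $\mathcal S(s,d)$.
\item Let $d\ge2$ and $s\ge s_0$. Unless ${\rm NP}={\rm RP}$, no polynomial time algorithm achieves error $c\sqrt s$ on the cubic forms in which every variable occurs in at most $s$ terms.
\end{enumerate}
\end{thm}

The proofs are given in \S\ref{proofs}.

\begin{rem}
Theorem \ref{hard}(1) matches Theorem \ref{upper}(3) exactly, and Theorem \ref{upper}(2) up to a factor $2$. Theorem \ref{hard}(3) matches Theorem \ref{upper}(1) up to a factor depending on $d$. By Theorem \ref{hard}(2), an exponential dependence on $d$ in front of $\sqrt s$ is unavoidable unless ${\rm P}={\rm NP}$. We do not determine its base. In the instances used for parts (1) and (2), the variables that are not leaders occur in many terms.
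\end{rem}

\section{Comparison with other bounds}

\subsection*{The global bound of Ghasemi and Marshall}

On $\R^n$ the range of $f$ is unbounded, so we compare distances from $f(0)$.

\begin{proposition}\label{global} \
\begin{enumerate}
\item Let $f$ be separated and $s$-sparse, with $|\alpha|\le r<2d$ for all $\alpha\in\Omega(f)$. Then
\[
f(0)-f_{\gp,M}\le(2s-1)^{2d/(2d-r)}\,\big(f(0)-f_{*,M}\big),
\]
and the same holds with $f_\gp$ and $f_*$.
\item Let $d\ge2$ and $f=\sum x_i^{2d}+g$, where $g$ is an $s$-sparse cubic form. Then $f_*\ge f_\gp\ge C_d\,s^{d/(2d-3)}f_*$. Unless ${\rm NP}={\rm RP}$, for $s\ge s_0$ no polynomial time algorithm finds, for all such $f$, a number $\ell$ with $f_*\ge\ell\ge c_d\,s^{d/(2d-3)}f_*$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Let $\xi$ minimize $\hat f$ on $B_M^+$, and define $\theta\in(0,1]$ by $\theta^{2d-r}=\tau=1/(2s-1)$. By \eqref{two} at the point $\theta\xi$,
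\[
f_{*,M}-f(0)\le\theta^{2d}P(\xi)-\tau\theta^rW(\xi)=\theta^{2d}\big(f_{\gp,M}-f(0)\big).
\]
The global statement follows by letting $M\to\infty$.

(2) Put $K=-g_{*,1}$ and $\hat K=-g_{\gp,1}$. Minimizing along rays and using Lemma \ref{dual}, we find
\[
f_*=-\kappa_dK^{2d/(2d-3)},\qquad f_\gp=-\kappa_d\hat K^{2d/(2d-3)}
\]
with the same constant $\kappa_d>0$. Since $\osc_1(g)=2K$, Theorem \ref{upper}(1) gives $\hat K\le C_d\sqrt s\,K$. Conversely, a number $\ell$ with $f_*\ge\ell\ge Rf_*$ determines $K$, and hence $g_{*,M}=-M^{3/2d}K$, within a factor $R^{(2d-3)/2d}$. So the last assertion follows from Theorem \ref{hard}(3).
\end{proof}

\subsection*{The bounds of Lasserre}

We now show that on a typical sparse support the first inequality in \eqref{known} is an equality for a long range of $k$.

\begin{thm}\label{collapse}
Fix $r\ge3$ and let $n\to\infty$, with $n\le m=o(n^{r/2})$. Let $\Omega$ be the set of exponents of $m$ monomials $x_{i_1}\cdots x_{i_r}$ whose indices are all independent and uniform in $\{1,\dots,n\}$. Put
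\[
D=c_r\,\frac{n\,(n/m)^{2/(r-2)}}{\log(2m/n)}
\]
with $c_r>0$ small enough. With probability tending to $1$, the following hold for all $d$ with $r\le2d\le D$, all $f$ of degree $\le2d$ with $\Omega(f)\subseteq\Omega$, and all $M>0$.
\begin{enumerate}
\item $f_\sos=f_\gp$, and $f^{(k)}_{\sos,M}=f_{\gp,M}$ whenever $2k+2d\le D$.
\item Suppose $\sigma_0(f-\lambda)=\sigma_1+\sigma_2(M-\sum x_i^{2d})$, where the $\sigma_j$ are sos, $\sigma_0\ne0$, and $\sigma_0,\sigma_2$ have degree $\le D-2d$. Then $\lambda\le f_{\gp,M}$. If $\sigma_2=0$, then $\lambda\le f_\gp$.
\item Suppose $r<2d$ and all $f_{2d,i}>0$. If $f-\lambda=\sigma+\sum h_i\,\partial f/\partial x_i$, with $\sigma$ sos and $\deg h_i\le D-2d$, then $\lambda\le f_\gp$.
\end{enumerate}
\end{thm}

For $m=O(n)$ the degree $D$ is proportional to $n$. The dependence of $D$ on $m$ is the one known for random parity constraints \cite{kmow}. By (2), every nonnegative polynomial on such a support with $f_\gp<0$ needs a multiplier of degree greater than $D-2d$ in Hilbert's 17th problem. Particular quartics that need multipliers of linear degree were found in \cite{bgp}.

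\begin{proof}
\emph{Step 1: the support.} For a subfamily $J$ of the $m$ exponents put $\partial J=\sum_{\alpha\in J}\bar\alpha$. The weight of a vector in $\F_2^n$ is its number of nonzero entries. Define $u$ by
\[
e\,2^rr^{r/2}\,\frac mn\Big(\frac un\Big)^{r/2-1}=\frac14 .
\]
Then $u\le n/r$ and $u\to\infty$. If $c_r$ is small, then $D\le u/\log_2(n/u)$. We claim that, with probability tending to $1$,
\begin{equation}\label{exp}
\partial J\ne0\ \text{ if }0<|J|\le u,\qquad \partial J\text{ has weight}>D\ \text{ if }u/2<|J|\le u .
\end{equation}

Let $|J|=j\le u$, and reveal the $rj$ indices one at a time. Each repeats an earlier one with conditional probability at most $rj/n$. If $\partial J$ has weight $\le v$, there are at least $(rj-v)/2$ repeats. So the expected number of such $J$ is at most
\[
\Big(\frac{em}j\Big)^j2^{rj}\Big(\frac{rj}n\Big)^{(rj-v)/2}
\le\Big(\frac14\sqrt{\frac ju}\Big)^j\Big(\frac n{rj}\Big)^{v/2}.
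\]
For $v=0$ the sum over $1\le j\le u$ is $O(u^{-1/2})$. For $v=D$ and $j>u/2$ the bound is at most $4^{-j}2^{u/2}\le2^{-j}$. This proves the claim. From now on assume \eqref{exp} and $u\ge2$. In particular $f$ is separated.

\smallskip
\emph{Step 2: formal signs.} Here we follow \cite{gri,sch}. Call $J\subseteq\Omega(f)$ \emph{small} if $|J|\le u/2$, and put $b_J=\prod_{\alpha\in J}(-\sgn f_\alpha)$. For $\gamma\in\F_2^n$ of weight $\le D$, let $\psi(\gamma)=b_J$ if $\gamma=\partial J$ for a small $J$, and let $\psi(\gamma)=0$ otherwise. By \eqref{exp} such a $J$ is unique. If $J$ is small and both $\gamma$ and $\gamma+\partial J$ have weight $\le D$, then
\begin{equation}\label{key}
\psi(\gamma+\partial J)=b_J\,\psi(\gamma).
\end{equation}
Indeed, if $\gamma=\partial J'$ with $J'$ small, the symmetric difference of $J$ and $J'$ has at most $u$ elements, and it is small by \eqref{exp}. The same argument applies with $\gamma$ and $\gamma+\partial J$ exchanged. In the remaining case both sides vanish.

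\smallskip
\emph{Step 3: a family of functionals.} For $\xi\in\R^n_+$ define a linear functional on the polynomials of degree $\le D$ by $L_\xi(\x^\beta)=\xi^\beta\psi(\bar\beta)$. For exponents of degree $\le D/2$, write $\beta\sim\beta'$ if $\psi(\bar\beta+\bar\beta')\ne0$. By \eqref{key}, if $\beta\sim\beta_0$ then
\[
\psi(\bar\beta+\bar\beta')=\psi(\bar\beta+\bar\beta_0)\,\psi(\bar\beta_0+\bar\beta').
\]
So $\sim$ is an equivalence relation. Letting $\beta_0$ run over representatives of its classes, we get for $\deg h\le D/2$
\[
L_\xi(h^2)=\sum_{\beta_0}\Big(\sum_{\beta\sim\beta_0}\psi(\bar\beta+\bar\beta_0)\,h_\beta\,\xi^\beta\Big)^2 .
\]
This is nonnegative, and it is a nonzero polynomial in $\xi$ when $h\neq0$. Next, apply \eqref{key} with $J=\{\alpha\}$. For $\deg h\le D-2d$ and $|\beta|\le D-2d$ it gives
\begin{align*}
L_\xi(hf)&=\hat f(\xi)\,L_\xi(h),\qquad L_\xi(h\,x_i^{2d})=\xi_i^{2d}L_\xi(h),\\
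L_\xi\Big(\x^\beta\frac{\partial f}{\partial x_i}\Big)&=\xi^\beta\,\psi(\bar\beta+e_i)\,\frac{\partial\hat f}{\partial x_i}(\xi),
\end{align*}
where $e_i$ is the $i$th unit vector.

\smallskip
\emph{Step 4: conclusion.} Apply $L_\xi$, $\xi\in B_M^+$, to the identity in (2). We obtain $(\hat f(\xi)-\lambda)L_\xi(\sigma_0)\ge0$. Since $L_\xi(\sigma_0)>0$ on a dense subset of $B_M^+$, Lemma \ref{dual} gives $\lambda\le f_{\gp,M}$. If $\sigma_2=0$, this holds for every $M$. This proves (2). Taking $\sigma_0=1$ and using \eqref{known} gives (1).

In (3), $\hat f$ attains its minimum $f_\gp$ over $\R^n_+$ at some $\xi$. Its gradient vanishes there. Indeed, if $\xi_i=0$, the $i$th partial derivative is $\ge0$ by minimality, and $\le0$ because $W$ has nonnegative coefficients. Applying $L_\xi$ to the identity gives $f_\gp-\lambda=L_\xi(\sigma)\ge0$.
\end{proof}

\section{Examples}

\begin{exm}
By Theorem \ref{upper}(2), $f_{\gp,M}=f_{*,M}$ for every separated $1$-sparse polynomial. Consider the last example of \cite[\S4]{glm}, which has degree $20$ in $x_0,\dots,x_{19}$ and $|\Omega(f)|=7$. Move $x_0$ and $x_{13}$ to the end of the ordering. The seven leaders are then $x_{12},x_{19},x_{18},x_0,x_{17},x_9,x_{13}$, each with an odd exponent. So the four bounds computed there are the true minima.
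\end{exm}

\begin{exm}
Let $s=2^t$, $n=M=t+1$ and $f=\prod_i(1+x_i)-1$. This polynomial is separated and $s$-sparse, and $f_{\gp,M}\le\hat f(1,\dots,1)=-(2s-1)$. As $d\to\infty$ the ball shrinks to $[-1,1]^n$, so $f_{*,M}\to-1$. Hence, for $s$ a power of $2$, the constant $2s-1$ in Lemma \ref{signs} and Proposition \ref{global}(1) cannot be lowered.
\end{exm}

\begin{exm}
Separation is needed for an estimate independent of the degree. Let $n=M=1$, $d\ge3$ and $f=x^{2d-2}-x^{2d-4}$. Then $f$ is $2$-sparse, $f_{\gp,1}=-1$, and $\osc_1(f)=-f_{*,1}\le1/(d-1)$. The error is at least $d-2$.
\end{exm}

\begin{exm}
The common value in Theorem \ref{collapse} can be far from the minimum. Take $r=3$ and $M=n$, and let $f$ be the sum of the $m$ monomials with independent uniform signs. When \eqref{exp} holds, $f_{\gp,n}\le\hat f(1,\dots,1)=-m$. By Lemma \ref{sample} below and Markov's inequality, $\max_{B_n}|f|\le C\sqrt{mn}$ with probability at least $0.9$. When both events occur, every $f^{(k)}_{\sos,n}$ with $2k+2d\le D$ has error at least $c\sqrt{m/n}-1$.
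\end{exm}

\section{Proofs of Theorems \ref{upper} and \ref{hard}}\label{proofs}

\subsection*{Proof of Theorem \ref{upper}}

Let $\xi$ minimize $\hat f$ on $B_M^+$, so that $f_{\gp,M}=\hat f(\xi)$. If $f$ is separated, \eqref{two} gives
\[
f_{*,M}-f_{\gp,M}\le(1-\tau)W(\xi),\qquad\osc_M(f)\ge2\tau W(\xi).
\]
So the error is at most $(1-\tau)/(2\tau)$. The values $\tau=1/(2s-1)$ and $\tau=1/s$ give (2) and (3).

For (1) we use a mixed norm estimate of the kind found in proofs of the Bohnenblust--Hille inequality \cite{dfoos}. Put $g(\x)=f(\xi_1x_1,\dots,\xi_nx_n)-f(0)$. Then $|g|\le\osc_M(f)$ on $[-1,1]^n$, and
\begin{equation}\label{coef}
f_{*,M}-f_{\gp,M}\le f(\xi)-\hat f(\xi)\le2\sum_{\alpha\in\Omega(f)}|g_\alpha| .
\end{equation}
Let $h$ be the homogeneous part of $g$ of degree $j$, where $1\le j\le2d$. Let $H$ be the maximum of $|h|$ on the closed unit polydisc.

By Bernstein's growth inequality, a univariate polynomial of degree $\le2d$ that is bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^{2d}$ on the unit disc, and so are its coefficients. Applied to $\theta\mapsto g(\theta\x)$, this gives $|h|\le(1+\sqrt2)^{2d}\osc_M(f)$ on $[-1,1]^n$. For $\z$ in the polydisc, $2^{-j}h(\z)$ is the $j$th Fourier coefficient of $\theta\mapsto h({\rm Re}(e^{{\rm i}\theta}\z))$. Therefore $H\le25^d\osc_M(f)$.

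For $\z,\z'$ in the polydisc and complex $\theta$ we have $|h(\z+\theta\z')|\le(1+|\theta|)^jH$. Cauchy's estimate on $|\theta|=1/j$, with a suitable $\z'$, gives $\sum_i|\partial_ih(\z)|\le ejH$. A form of degree $l$ satisfies $\|\cdot\|_{L^2}\le2^{l/2}\|\cdot\|_{L^1}$ for the Haar probability measure on the torus \cite[Theorem 9]{bay}. Integrating over the torus, we obtain
\[
\sum_i\Big(\sum_\alpha\alpha_i^2h_\alpha^2\Big)^{1/2}=\sum_i\|\partial_ih\|_{L^2}\le2^d\,ejH .
\]
Group the exponents in $\Omega(f)$ of degree $j$ by their leaders, and apply the Cauchy--Schwarz inequality to each group. This gives
\[
\sum_{\alpha\in\Omega(f),\,|\alpha|=j}|g_\alpha|\le ej\,50^d\sqrt s\,\osc_M(f).
\]
Summing over $j$ and using \eqref{coef} proves (1). \qed

\subsection*{Two lemmas on cubic forms}

For $\x\in\R^n$ write $\|\x\|_p=(\frac1n\sum|x_i|^p)^{1/p}$. If $d\ge2$, then $\|\x\|_4\le1$ on $B_n$. Points of $B_n$ may have a few very large coordinates, and the two lemmas control their effect.

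\begin{lemma}\label{pcp}
Fix $\epsilon>0$. Consider lists $\chi_1,\dots,\chi_N$ of monomials $\pm x_ix_jx_k$, with $i,j,k$ distinct, in which each of the $n$ variables occurs at most $6N/n$ times. Let $\chi$ be a uniformly random member of the list. It is NP-hard to distinguish between the cases:
\begin{itemize}
\item[(A)] $\E\chi(\x)\ge1-\epsilon$ for some $\x\in\{\pm1\}^n$;
\item[(B)] $|\E\chi(\x)|\le\epsilon\|\x\|_4^3$ for all $\x\in\R^n$.
\end{itemize}
\end{lemma}

\begin{proof}
H{\aa}stad \cite{has01} proved the following for every $\epsilon_0>0$. Given a system of equations $x_ix_jx_k=\pm1$ in unknowns $\pm1$, each with three distinct variables, it is NP-hard to decide whether a fraction $1-\epsilon_0$ of them can be satisfied, or at most a fraction $\frac12+\epsilon_0$. The average of the corresponding signed monomials is odd and multilinear. In the first case it is at least $1-2\epsilon_0$ at a vertex of the cube. In the second case its absolute value is at most $2\epsilon_0$ on the whole cube.

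Let there be $m_0$ equations, and let $x_i$ occur in $\nu_i\ge1$ of them. Replace $x_i$ by $n_i$ copies, where $n_i$ is the power of $2$ in $[\nu_i,2\nu_i)$. There are now $n\le6m_0$ variables. For each equation, list its signed monomial with all choices of copies, repeated equally often so that the equation contributes $(\max n_i)^3$ members. A given copy of $x_i$ occurs with frequency $\nu_i/(m_0n_i)\le6/n$. Moreover $\E\chi(\x)$ is the original average, evaluated at the means of the copies. So the first case gives (A) if $2\epsilon_0\le\epsilon$.

In the second case, let $\|\x\|_4\le1$, and let $\x'$ be obtained by setting to zero the coordinates with $|x_i|>T$. Then $|\E\chi(\x')|\le2\epsilon_0T^3$. Also $|\chi(\x)-\chi(\x')|\le T^{-1}\sum x_i^4$, summed over the variables of $\chi$, and this has mean at most $6/T$. Choose $T$ and then $\epsilon_0$ with $6/T+2\epsilon_0T^3\le\epsilon$. Then (B) follows by homogeneity.
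\end{proof}

\begin{lemma}\label{sample}
Let $\chi$ be a random monomial $\pm x_ix_jx_k$, with repeated indices allowed, in which each variable occurs with probability at most $6/n$. Let $F$ be the sum of $m=\delta n$ independent samples of $\chi$, where $\delta\ge1$. Call a sample \emph{crowded} if one of its variables occurs in more than $50\delta$ samples, and let $F'$ be the sum of the other samples. Then
\[
\E\sup_{\|\x\|_4\le1}|F(\x)-m\,\E\chi(\x)|\le Cn\sqrt\delta,
\]
and the same holds with $F'$ in place of $F$.
\end{lemma}

\begin{proof}
Let $x_i$ occur in $\nu_i$ samples, of which $\nu_i'$ are crowded. For $\|\x\|_4\le1$, the sum of the absolute values of the crowded samples is at most
\[
\sum_i\nu_i'|x_i|^3\le Z:=n^{3/4}\Big(\sum_i\nu_i'^{\,4}\Big)^{1/4}.
\]
Now $\sum_i\nu_i'^{\,4}\le\sum_i\nu_i'\nu_i^3$. Charging each crowded sample to its most frequent variable bounds this by $3\sum_{\nu_i>50\delta}\nu_i^4$. Each $\nu_i$ is binomial with mean at most $6\delta$, so
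\[
\E\big[\nu_i^4\,\mathbf 1_{\nu_i>50\delta}\big]\le Ce^{-25\delta}\,\E e^{\nu_i}\le Ce^{-25\delta+6(e-1)\delta}\le C .
\]
Thus $\E Z\le Cn$, and it suffices to treat $F$.

By symmetrization, the expectation in the lemma is at most twice the expected supremum of the absolute value of the sum of the samples with independent uniform signs. The crowded samples contribute at most $Z$ to this supremum. Condition on the samples, and let the uncrowded ones have indices $(i_l,j_l,k_l)$. It remains to bound $\E\sup|T(\x,\x,\x)|$, where
\[
T(a,b,v)=\sum_l\zeta_l\,a_{i_l}b_{j_l}v_{k_l}
\]
and the $\zeta_l$ are independent uniform signs.

If $\|a\|_4,\|b\|_4,\|v\|_\infty\le1$, the squares of the coefficients of the $\zeta_l$ add up to at most $\frac12\sum_l(a_{i_l}^4+b_{j_l}^4)\le50\delta n$. For $1\le q\le n$, let $S_q$ be the supremum of $|T(a,b,v)|$ over such triples supported in a common set of $q$ coordinates. For each such set take $\frac16$-nets of the three unit balls, each with at most $13^q$ points. By trilinearity, $S_q$ is at most twice the maximum over these $\binom nq13^{3q}$ or fewer triples. The maximal inequality for subgaussian variables gives
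\begin{equation}\label{net}
\E S_q\le C\sqrt{\delta n\,q\log(en/q)} .
\end{equation}
The same holds when the bounded vector is in the first or second position.

We now split $\x$ by the size of its coordinates, as in \cite{fks}. Let $\|\x\|_4\le1$ and $\x^{(0)}=\x$. For $h\ge1$, let $\x^{(h)}$ keep only the coordinates with $|x_i|>2^{h-1}$. Then $\x^{(h)}$ has at most $q_h=\min\{n,\lfloor16^{1-h}n\rfloor\}$ nonzero coordinates, and $\|\x^{(h)}-\x^{(h+1)}\|_\infty\le2^h$. The difference
\[
T(\x^{(h)},\x^{(h)},\x^{(h)})-T(\x^{(h+1)},\x^{(h+1)},\x^{(h+1)})
\]
is a sum of three values of $T$. In each of them one argument is $\x^{(h)}-\x^{(h+1)}$, and the others are $\x^{(h)}$ or $\x^{(h+1)}$. By \eqref{net} with $q=q_h$, the expected supremum of its absolute value is at most $C\,2^h\cdot n\sqrt\delta\,4^{-h}\sqrt{h+1}$. Summing over $h\ge0$ completes the proof.
\end{proof}

\subsection*{Proof of Theorem \ref{hard}}

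(1) and (2). Put $p=2d$ and $p'=p/(p-1)$. Fix integers $t\ge0$ and $q\ge1$ with
\[
2^tq\le s,\qquad p\ge\max\{6,\,3t+4\}.
\]
Take a list as in Lemma \ref{pcp}. Introduce blocks of variables $\x^0,\dots,\x^t\in\R^n$, and one variable $y_\iota$ for each of the $Q=N^{t+q}$ tuples $\iota\in\{1,\dots,N\}^{t+q}$. Set
\[
f=\sum_\iota y_\iota G_\iota,\qquad
G_\iota=\prod_{j=1}^t\big(1+\chi_{\iota_j}(\x^j)\big)\cdot\sum_{l=1}^q\chi_{\iota_{t+l}}(\x^0),\qquad M=(t+2)n .
\]
The monomials of $f$ are square-free of degree at most $3t+4$, and each $G_\iota$ has at most $s$ terms. So $f\in\mathcal S(s,d)$, and $f$ can be written down in polynomial time. Put $A=n^{1/p}Q^{1/p'}$.

In case (A), take every $\x^j$ equal to the given sign vector and every $y_\iota=-(n/Q)^{1/p}$. This is a point of $B_M$, and it shows that
\begin{equation}\label{yes}
f_{*,M}\le-A\,(2-\epsilon)^t(1-\epsilon)\,q .
\end{equation}

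In case (B), take any point of $B_M$. H\"older's inequality gives $|f|\le(t+2)^{1/p}A\,\|G\|_{L^{p'}}$, where $\iota$ is uniformly distributed. The $t+1$ factors of $G$ are independent, so $\|G\|_{L^{p'}}$ is the product of their norms. Put
\[
a_j=\|\x^j\|_p^p,\qquad X_j=\chi(\x^j),\qquad R=(2t+4)^{3/p}.
\]
Then $\sum a_j\le t+2$ and $R\le p^{3/p}<3$. The inequality of the means gives $\E|X_j|^{p/3}\le2a_j$, so $\|X_j\|_{L^2}\le R$. By (B), $|\E X_j|\le\epsilon R$. Hence the last factor of $G$ has $L^2$ norm, and therefore $L^{p'}$ norm, at most $R\sqrt q+\epsilon Rq$.

For the other factors, Bernoulli's inequality gives $(|X_j|-1)_+\le\frac3p|X_j|^{p/3}$. Therefore
\[
\|1+X_j\|_{L^1}=1+\E X_j+2\,\E(-1-X_j)_+\le\exp\Big(\epsilon R+\frac{12a_j}p\Big).
\]
We also have $\|1+X_j\|_{L^2}\le1+R$ and $\|\cdot\|_{L^{p'}}\le\|\cdot\|_{L^1}^{1-2/p}\|\cdot\|_{L^2}^{2/p}$. Multiplying these estimates, we obtain
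\begin{equation}\label{no}
\max_{B_M}|f|\le A\,\Gamma\sqrt q\,(1+\epsilon\sqrt q)\,e^{\epsilon Rt},\qquad
\Gamma=R^2(1+R)^{2t/p}e^{12(t+2)/p}.
\end{equation}

A lower bound $\ell$ with error at most $\eta$ satisfies $-(1+2\eta)\max_{B_M}|f|\le\ell\le f_{*,M}$. Suppose that
\begin{equation}\label{gap}
1+2\eta<2^t\sqrt q/\Gamma .
\end{equation}
For a small enough fixed $\epsilon$, \eqref{yes} and \eqref{no} then show that the values of $\ell/A$ in cases (A) and (B) are separated by a fixed gap. So achieving error $\eta$ is NP-hard.

For (1), take $2^t=s$ and $q=1$. Since $\Gamma\to1$ as $p\to\infty$, \eqref{gap} holds for all large $d$. For (2), take
\[
t=\min\big\{\lfloor\log_2s\rfloor,\ \lfloor(2d-4)/3\rfloor\big\},\qquad q=\lfloor s/2^t\rfloor .
\]
Then $\Gamma\le C$, and $2^t\sqrt q\ge\sqrt{2^ts/2}\ge\frac13\min\{s,2^{d/3}\sqrt s\}$. So \eqref{gap} holds for the stated error if $c$ is small and $s_0$ is large.

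\smallskip
(3) Let $s\ge200$, $\delta=\lfloor s/50\rfloor$ and $\epsilon=\delta^{-1/2}\le\frac12$. Take a list as in Lemma \ref{pcp}, and draw $m=\delta n$ samples from it. Let $f=F'$ be as in Lemma \ref{sample}, and let $M=n$. Every variable occurs in at most $s$ terms of $f$. By Markov's inequality there is an absolute constant $C_1$ such that, with probability at least $2/3$,
\[
|f-m\,\E\chi|\le C_1n\sqrt\delta\quad\text{on }B_n .
\]
On this event, case (A) gives $f_{*,n}\le-\delta n/2+C_1n\sqrt\delta$, because $f$ is odd. Case (B) gives $\max_{B_n}|f|\le(C_1+1)n\sqrt\delta$. A lower bound with error at most $\eta$ therefore distinguishes the two cases as soon as
\[
(1+2\eta)(C_1+1)<\tfrac12\sqrt\delta-C_1 .
\]
This holds for $\eta=c\sqrt s$ and $s\ge s_0$, with suitable $c$ and $s_0$. A polynomial time algorithm achieving this error would give ${\rm NP}\subseteq{\rm BPP}$, and hence ${\rm NP}={\rm RP}$. \qed

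\end{document}
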